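\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\bits}{\{0,1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cm}{\mathsf{cm}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Many Identities, One Price\\[0.4em]
{\large Asymptotically Tight Generic-Group Bounds for Small Batches of TRACE Claims}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The TRACE attention mechanism rewards a registered identity for an inner-product proof about a rollup's execution trace. Anchuri, Berger, Campanelli and Mamageishvili propose to deter sybils by lengthening the trace, so that every additional proof is expensive. Their equilibrium bound depends on what an operator pays for its \emph{second} identity, and their cost bounds leave this quantity open.

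We show that it is a vanishing fraction of the price of the first. We count group operations, with the trace length $N$ and the bit length $\log p$ of the group order polynomially related. Let $K=N\log p$. For every $\eps>0$ there is a $\delta>0$ such that up to $N^{\delta}$ claims on one trace can be produced with $(1+\eps)K/\log K$ operations \emph{in total}. Conversely, in the generic bilinear group model with a random oracle and no free preprocessing, a \emph{single} claim on a random trace requires $(1-\eps)K/\log K$ operations.

The upper bound rests on a mass-production theorem for multi-scalar multiplication. In the same regime, a small polynomial number of instances with common scalars and unrelated bases costs only $1+\eps$ times Pippenger's bound for one instance.

If proving is priced by this count and rewards are non-decreasing, equilibria with one identity per operator therefore obey the same diversity bound as if proofs were free. These results are asymptotic, and we claim no speedup at deployed group sizes.
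\end{abstract}

\section{Introduction}
\label{sec:intro}

An optimistic rollup needs independent parties to re-execute its blocks. Attention mechanisms pay for this, but they can only pay registered identities, and one operator may run many identities on top of one execution. The number of operators that a reward attracts thus depends on the cost of an additional identity.

Anchuri, Berger, Campanelli and Mamageishvili~\cite{ABCM26} make this dependence precise. Let $c$ be the cost of running a node and $d_a$ the cost of each identity. They show that a non-decreasing reward sustains $A$ operators with one identity each only if
\begin{equation}
\label{eq:diversity}
A\le 1+2d_a/c .
\end{equation}
In their variant of TRACE, which we simply call TRACE, each identity submits a \emph{claim}: an inner-product proof about the execution trace, with Fiat--Shamir challenges seeded by the identity's public key. The honest prover's work is linear in the trace length $N$. This suggests raising $d_a$, and with it $A$, by raising $N$.

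\paragraph{Sharing Work Across Identities}
An operator need not run the honest prover once per identity. In a generic group of order $p$ and at security parameter $\lambda$, the lower bound of~\cite{ABCM26} for $n$ claims is only $\Omega(n\log N\log p/\log\lambda)$ group operations. In the other direction, that paper gives a sharing algorithm that costs $N^{0.936}$ scalar multiplications per identity when $n=N$. Its cost bound for $n$ claims is never below order $N\sqrt n$, and the authors conclude that little can be saved.

\paragraph{The Second Identity}
Inequality~\eqref{eq:diversity} comes from a single deviation, in which an operator moves from one identity to two. For this deviation, an algorithm that pays off only over many identities is of no use. Bounds with unspecified constant factors do not help either, since one claim and two claims trivially have costs of the same order. We need the leading constant of the optimal cost, as a function of the number of claims.

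\subsection{Our Contributions}

All results below are asymptotic, with $N$ and $\log p$ both polynomially related to $\lambda$. In this summary the trace has full-size entries, so it consists of $K\approx N\log p$ bits.

\paragraph{The cost of a small batch of claims}
For every $\eps>0$ there is a $\delta>0$ such that $n\le\lambda^\delta$ claims can be produced with
\[
(1+\eps)\,K/\log K
\]
group operations in total (Theorem~\ref{thm:upper}). The prover uses no preprocessing and outputs exactly the honest proofs. The bound holds even if each identity runs the argument on its own commitment keys and its own permutation of the trace.

We match it for a single claim. On a trace of nearly full min-entropy, a generic prover without free preprocessing needs $(1-\eps)K/\log K$ operations, even if it is given the commitment (Theorem~\ref{thm:lower}). For such traces and all $1\le n\le\lambda^{o(1)}$, the optimal cost is therefore $(1+o(1))K/\log K$, whatever the value of $n$.

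If we allow a factor $K^\eps$, the batch can be larger. With the current bounds on rectangular matrix multiplication, $\min\{\log p,N^{1/3}\}$ claims cost $O(K^{1+\eps})$ operations in total (Theorem~\ref{thm:large}).

\paragraph{Mass production of multi-scalar multiplications}
Pippenger's algorithm computes a multi-scalar multiplication (MSM) whose scalars have $K$ bits in total with $(1+o(1))K/\log K$ additions. We show that $(1+\eps)K/\log K$ operations suffice to apply the same scalars to $\lambda^{\Omega(\eps^2)}$ unrelated vectors of bases (Theorem~\ref{thm:msm}). This holds in every abelian group.

\paragraph{Consequences for execution diversity}
Let $d_0$ be the part of the per-identity cost that is not proving, such as a deposit. Suppose that proving is priced by generic group operations and that traces have nearly full min-entropy. Then~\eqref{eq:diversity} strengthens to $A\le1+2d_0/c$ for large $\lambda$, and the trace length drops out. Once a proof costs at least $12d_0$, such an equilibrium has a single operator (Proposition~\ref{prop:game}).

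\paragraph{Roadmap.}
Section~\ref{sec:overview} explains the ideas and reviews related work. Section~\ref{sec:cost} fixes the model and states the bounds, Section~\ref{sec:game} applies them to the game, and Section~\ref{sec:limits} discusses their limitations. Full proofs are in the appendices.

\section{Overview}
\label{sec:overview}

The inner-product argument halves the trace $E$ and the commitment key $g$ in each of $\log N$ rounds, using a fresh challenge each time. Two identities have different challenges from the first round on, so all their later MSMs have different scalars and different bases.

\paragraph{Reducing to common scalars.}
Cut $E$ and $g$ into $B$ blocks $E_u$ and $g_v$. In the first $\log B$ rounds, the expensive messages are short combinations of the $B^2$ elements $\ip{E_u}{g_v}$. This table depends on no challenge, but computing it entry by entry costs about as much as $B$ commitments. We view its entries as $B^2$ MSMs with the common scalar vector $E$.

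In the remaining rounds we never fold the key. Each message is a combination of $B$ elements $\ip{z}{g_v}$, where the common scalar vector $z$ has length only $N/B$. If MSMs with common scalars cost as much as one of them, then the table costs one commitment and each later message costs about a $1/B$ fraction of one. It remains to choose $B$ much larger than $n\log N$.

\paragraph{Mass production.}
Cut the common scalar vector into chunks, and cut every scalar into long digits. This arranges the scalars as a matrix whose rows are digit positions and whose columns are chunks. Applying it to several base vectors is a thin matrix product, and thin products have bilinear algorithms with only $1+\eps$ multiplications per entry of the large matrix.

Here each multiplication is itself an MSM, on one digit of one chunk. The digits are long, so the linear combinations formed by the bilinear algorithm barely lengthen them. The small MSMs therefore contain about $(1+\eps)K$ scalar bits in total. They are also large enough for Pippenger's algorithm to run at nearly its full rate.

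\paragraph{The lower bound.}
The first two messages of an accepting proof determine the trace. A program with $q\approx K/\log K$ additions has a description of about $2q\log K$ bits. Forgetting the order of its instructions saves $\log q!\approx q\log K$ of them, and this gives the constant $1$.

\subsection{Related Work}

The closest work is~\cite{ABCM26}, which poses the problem, and we use three of its ideas. The table of block products appears in its sharing algorithm, at a cost of $NB$ scalar multiplications. The decoding of the witness from the first two messages comes from its lower bound for a single Bulletproofs proof~\cite{BCC16,BBB18}, which has an unspecified, prover-dependent constant. The two-identity deviation in Section~\ref{sec:game} is the one it uses to derive~\eqref{eq:diversity}.

Pippenger~\cite{Pip80} determined the cost of a worst-case matrix of scalars, including the leading constant. Our count of programs is the classical one behind lower bounds of this kind. Theorem~\ref{thm:msm} concerns block-diagonal matrices with equal blocks. It is an analogue for MSMs of the mass-production theorem of Uhlig~\cite{Uhl74} for Boolean circuits; see also Paul~\cite{Pau76}. It is a folklore observation that fast matrix multiplication helps when one linear map is applied to many vectors.

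Brockett and Dobkin~\cite{BD76} showed that very thin matrix products need only $1+o(1)$ multiplications per entry. Coppersmith~\cite{Cop82}, building on Sch\"onhage~\cite{Sch81}, reached polynomial thickness at the price of logarithmic factors, which Lee~\cite{Lee26} recently removed. Alman and Vassilevska Williams~\cite{AV26} use powers of Sch\"onhage's ten-term identity to compute selected entries of thin products. Lemma~\ref{lem:thin} is a version of these constructions, and we claim no novelty for it. We include its proof because we need control of its integer coefficients.

\section{The Cost of Claims in Generic Groups}
\label{sec:cost}

\subsection{Modeling choices}

Logarithms are binary. Let $N=2^r$, let $p$ be prime, and let $\ell=\lceil\log p\rceil$. We fix a constant $0<\gamma\le1$ and assume throughout that
\begin{equation}
\label{eq:regime}
\lambda^{\gamma}\le N,\ \ell\le\lambda^{1/\gamma}.
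\end{equation}
For $1\le w\le\ell$, a \emph{$w$-bit trace} is a vector $E\in\F_p^N$ whose entries are represented by integers in $[0,2^w)$. Its size is $K=Nw$. For $w=\ell$ this covers all traces. Groups are written additively, and $\ip zG=\sum_iz_iG_i$ is the MSM with scalars $z$ and bases $G$.

\begin{definition}[Generic prover]
\label{def:prover}
A generic prover is a PPT algorithm in the generic group model~\cite{Sho97} for an asymmetric pairing $\G_1\times\G_2\to\G_T$ of order $p$, with access to a random oracle. Group elements are given by random handles of $2\ell$ bits, and the prover may operate on and output only issued handles. It receives the reference string, the key pairs of its identities, a trace $E$ sampled independently of these, and the handle of the commitment to $E$. Its \emph{cost} is its number of additions and subtractions in $\G_1$, including all preprocessing.
\end{definition}

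This follows the model of~\cite{ABCM26}. A claim also carries a signature. We take the signature scheme to be independent of the bilinear group and account for it separately, as part of $d_0$.

\subsection{The TRACE Argument}
\label{sec:trace}

TRACE uses the argument of Daza, R\`afols and Zacharakis~\cite{DRZ20}. Index vectors by bit strings, and let $x_u$ be the block of $x$ whose indices begin with $u$. In particular, $x_0$ and $x_1$ are the two halves of $x$.

\paragraph{Keys.}
The key $g\in\G_1^N$ encodes the monomials $\prod_i\tau_i^{u_i}$ for $u\in\bits^r$. The trapdoors $\tau_1,\dots,\tau_r$ are either independent and uniform, or equal to $\tau^{2^{r-i}}$ for one uniform $\tau$. Their encodings in $\G_2$ are public. A second key $h$ is generated independently in the same way. The commitment is $\cm=\ip Eg$.

\paragraph{The prover.}
The argument is run on $a=E$ and $b=\mathbf 1$. For challenges $c_1,c_2,\ldots\in\F_p^\times$ and $u\in\bits^t$, put $\varphi(u)=\prod_{i\le t}c_i^{1+u_i}$. After $t$ rounds the folded vectors are
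\begin{equation}
\label{eq:fold}
a^{(t)}=\sum_{u}\varphi(u)a_u,\quad
b^{(t)}=\sum_{u}\varphi(u)^{-1}b_u,\quad
g^{(t)}=\sum_{u}\varphi(u)^{-1}g_u,\quad
h^{(t)}=\sum_{u}\varphi(u)h_u,
\end{equation}
with sums over $u\in\bits^t$. In round $t\in[r]$ the prover sends
\[
U_t=\ip{a^{(t-1)}_0}{g^{(t-1)}_1},\qquad V_t=\ip{a^{(t-1)}_1}{g^{(t-1)}_0},
\]
the two analogous cross terms for $(b,h)$, and two field elements. The challenge $c_t$ is the random oracle's answer, uniform in $\F_p^\times$, on the transcript so far and a label that depends on the identity. The prover then sends the first entry $\rho_t$ of $g^{(t)}$ and the first entry of $h^{(t)}$. Each round thus contains six group elements. The last message consists of the scalars $a^{(r)}$ and $b^{(r)}$.

\paragraph{The verifier.}
We use only the following checks. Let $\rho_0$ be the first entry of $g$ and let $C_0=\cm$. The verifier tests with a pairing that $\rho_t=(c_t^{-1}+c_t^{-2}\tau_t)\rho_{t-1}$, and sets $C_t=c_t^{-1}U_t+C_{t-1}+c_tV_t$. At the end it tests that $C_r=a^{(r)}\rho_r$.

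\subsection{Matching Bounds}

We begin with the statement about MSMs, which is proved in Appendix~\ref{app:msm}.

\begin{theorem}[Mass production of MSMs]
\label{thm:msm}
Fix $0<\gamma,\eps\le1$. Let $\lambda^\gamma\le M,w\le\mathrm{poly}(\lambda)$ and $m\le\lambda^{\gamma\eps^2/500}$, and let $\G$ be any abelian group. There is a polynomial-time algorithm that, given $z\in\{0,\dots,2^w-1\}^M$ and $G_1,\dots,G_m\in\G^M$, computes all of $\ip z{G_1},\dots,\ip z{G_m}$ with at most
\[
(1+\eps)\,\frac{Mw}{\log(Mw)}
\]
additions and subtractions in $\G$, for all sufficiently large $\lambda$.
\end{theorem}

\begin{theorem}[Many claims for the price of one]
\label{thm:upper}
Assume~\eqref{eq:regime}, fix $0<\eps\le1$, and let $\delta=\gamma\eps^2/24000$. Suppose that $n\ell/w\le\lambda^\delta$. There is a generic prover that, on every $w$-bit trace, outputs the honest claims of $n$ identities at total cost at most $(1+\eps)K/\log K$, for all sufficiently large $\lambda$.

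The same holds if each identity runs the argument with its own given keys $g,h$ and its own given permutation $a$ of the entries of $E$, and must also compute $\ip ag$.
\end{theorem}

The saving is not paid for in field arithmetic. Apart from signing, hashing and its calls to Pippenger's algorithm, this prover performs $o(K/\log K)$ arithmetic operations on $O(\ell)$-bit integers.

\begin{theorem}[Lower bound for one claim]
\label{thm:lower}
Assume~\eqref{eq:regime} and fix $0<\eps<1$. Let $E$ be drawn from a distribution on $w$-bit traces with min-entropy $(1-o(1))K$. For every generic prover, the probability that it outputs an accepting claim for $\cm=\ip Eg$ at cost at most $(1-\eps)K/\log K$ is negligible.
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\paragraph{Larger batches.}
The exponent $\delta$ is small, partly because we insist on the leading constant. Write $\omega(1,1,\beta)$ for the exponent of multiplying a $q\times q$ matrix by a $q\times\lceil q^\beta\rceil$ matrix over $\mathbb Q$.

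\begin{theorem}[Larger batches]
\label{thm:large}
Assume~\eqref{eq:regime}, fix $\eps>0$, and let $0<\beta\le1/2$ satisfy $\omega(1,1,\beta)=2$. Suppose that
\[
n\le\min\bigl\{\ell^{\beta/(1-\beta)},\,N^{\beta/(1+\beta)}\bigr\}.
\]
There is a generic prover that, on every trace in $\F_p^N$, outputs the honest TRACE claims of $n$ identities at total cost $O((N\ell)^{1+\eps})$.
\end{theorem}

The hypothesis holds for $\beta=0.321$ by~\cite{VXXZ24}. Recent work establishes it for $\beta=1/2$ in characteristic zero; see~\cite[Eq.~(1.1)]{ANV26} and the references there. The range is then $n\le\min\{\ell,N^{1/3}\}$. The proof is in Appendix~\ref{app:large}.

\section{The Game}
\label{sec:game}

In the attention game of~\cite{ABCM26}, a reward $g_a(n)$ is split equally among the $n$ registered identities. We consider one block, and we charge an operator with $q\ge1$ identities
\[
C(q)=c+q\,d_0+\kappa\,Q(q).
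\]
Here $c>0$ is the node cost, $d_0\ge0$ covers the deposit and the signature, and $\kappa\ge0$ is the price of a group operation. The quantity $Q(q)$ is the expected cost of producing $q$ claims, in the sense of Definition~\ref{def:prover}. The linear costs of~\cite{ABCM26} are the case $Q(q)=qQ(1)$.

An operator with one identity may use any fixed generic prover that succeeds with overwhelming probability. An operator with two may in particular use the prover of Theorem~\ref{thm:upper}. Following~\cite{ABCM26}, a \emph{good equilibrium} has $A$ operators with one attention identity each, at least one of whom does not also validate.

\begin{proposition}
\label{prop:game}
Assume~\eqref{eq:regime}, and let the trace have min-entropy $(1-o(1))N\ell$. For all sufficiently large $\lambda$, all $c,d_0,\kappa$ as above, and every non-decreasing $g_a$, a good equilibrium satisfies
\[
A\le1+2d_0/c .
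\]
If moreover $\kappa Q(1)\ge12d_0$, then $A=1$.
\end{proposition}

The proof is in Appendix~\ref{app:game}. It passes through the inequality
\begin{equation}
\label{eq:ratio}
\frac{A-1}{A+1}\le\frac{C(2)-C(1)}{C(1)},
\end{equation}
which holds for arbitrary costs.

\paragraph{A remark on Arbitrum One.}
Inequality~\eqref{eq:ratio} also has a consequence at deployed sizes, without any of our algorithms. The first round is common to all identities, as~\cite{ABCM26} observes, and in that paper's cost model it accounts for $N$ of the $4N$ MSM points in a claim. At $N=2^{24}$ its hourly figures give $C(1)=\$15.27$, and sharing this round gives $C(2)-C(1)\le\$10.72$. The ratio is below $5/7$, so $A\le5$. The bound obtained there from unshared costs is $29$.

\section{Limitations}
\label{sec:limits}

Our prover cuts each scalar into many digits that are still long. A $254$-bit scalar is far too short for this, and we do not propose the algorithm for such groups. The theorems say what can be proved about TRACE in the asymptotic model in which non-amortizability is defined.

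The lower bound needs a trace of high min-entropy, and it charges for preprocessing. Large fixed-base tables kept across blocks can lower the constant, already for one identity. The upper bounds cover only the stated numbers of identities. They do not determine the non-amortizability overhead of~\cite{ABCM26}, which refers to all polynomial $n$.

Finally, the prover relies on all identities having the same scalars before folding. It does not apply to the PRF construction of~\cite{ABCM26}, where every identity commits to $N$ fresh scalars.

\section{Conclusion}

In the generic model and on high-entropy traces, a batch of $\lambda^{o(1)}$ TRACE claims costs asymptotically as much as one Pippenger commitment to the trace, and a single claim costs no less. Giving each identity its own challenges, bases or folding order does not raise the upper bound. A longer trace then raises the cost of entry much more than the cost of a second identity, which is the opposite of what execution diversity requires.

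Two questions remain. We do not know the largest $n$ for which $n$ claims cost $O(K/\log K)$. We also do not know the smallest group size at which MSMs with common scalars can be made substantially cheaper than separate ones.

\appendix

\section{Multi-Scalar Multiplications with Common Scalars}
\label{app:msm}

\subsection{Ingredients}

The first ingredient is the single-output case of Pippenger's theorem. Its proof is an efficient algorithm; see~\cite{Ber02} for an exposition.

\begin{theorem}[Pippenger~\cite{Pip80}]
\label{thm:pip}
Let $M,w\to\infty$ with $\log M=o(w)$. An MSM with $M$ scalars in $[0,2^w)$ can be computed with at most $w+(1+o(1))Mw/\log(Mw)$ group additions.
\end{theorem}

The second writes a block-diagonal matrix with repeated blocks as a short sum of rank-one matrices.

\begin{lemma}[Thin products]
\label{lem:thin}
Let $1\le k\le L$ with $\vartheta=9k/(L-k+1)<1$. Let $\cT$ be the family of $k$-subsets of $[L]$, and put $m=4^k$, $s=3^{L-k}$ and $D=|\cT|s^2$. There are an explicit set $\Xi$ with
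\[
D\le|\Xi|\le\min\{10^L,\ D/(1-\vartheta)\},
\]
and explicit vectors $x_\xi,y_\xi\in\{-1,0,1\}^{\cT\times[m]\times[s]}$ and linear forms $f_\xi$ for $\xi\in\Xi$, with the following property. For every family $Z=(Z^T)_{T\in\cT}$ of $s\times s$ matrices over an abelian group,
\begin{equation}
\label{eq:thin}
\bigoplus_{T\in\cT}\bigl(I_m\otimes Z^T\bigr)=\sum_{\xi\in\Xi}f_\xi(Z)\,x_\xi y_\xi^{\top},
\end{equation}
and each $f_\xi(Z)$ is a sum, with coefficients $+1$, of at most $2^L$ entries of $Z$.
\end{lemma}

\begin{proof}
\emph{Sch\"onhage's identity.}
Let $e_1,e_2,e_3$ be the standard basis of $\Z^3$, and let $e_{ij}$ for $i,j\in[2]$ be that of $\Z^4$. Define $\mu_{ij},\nu_{ij}\in\Z^4$ for $i,j\in[3]$ by
\[
\mu_{ij}=\nu_{ij}=e_{ij},\qquad \mu_{3j}=-e_{1j}-e_{2j},\qquad \nu_{i3}=-e_{i1}-e_{i2}\qquad(i,j\in[2]),
\]
with all remaining vectors zero. Then $\sum_i\mu_{ij}=0$ for every $j$, $\sum_j\nu_{ij}=0$ for every $i$, and $\sum_{i,j}\mu_{ij}\nu_{ij}^\top=I_4$. Consider the ten rank-one $7\times7$ matrices
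\[
P_{ij}=\begin{pmatrix}e_i\\ \mu_{ij}\end{pmatrix}\begin{pmatrix}e_j\\ \nu_{ij}\end{pmatrix}^{\!\top}\quad(i,j\in[3]),
\qquad
P_0=-\begin{pmatrix}\mathbf 1\\ 0\end{pmatrix}\begin{pmatrix}\mathbf 1\\ 0\end{pmatrix}^{\!\top}.
\]
The upper left $3\times3$ block of $P_{ij}$ is $e_ie_j^\top$, and the three relations give
\begin{equation}
\label{eq:sch}
P_0+\sum_{i,j}P_{ij}=J:=\begin{pmatrix}0&0\\0&I_4\end{pmatrix}.
\end{equation}

\emph{One layer of the tensor power.}
The rows and columns of an $L$-fold Kronecker product of such matrices are indexed by words of length $L$ over $[3]\sqcup[2]^2$. The \emph{type} of a word is the set of positions that hold a letter of $[2]^2$. We keep only the rows and columns whose type lies in $\cT$. A word of type $T$ consists of its letters on $T$ and its letters off $T$, so the kept words are identified with $\cT\times[m]\times[s]$.

For $T\in\cT$ and $\mathbf i,\mathbf j\in[3]^{[L]\setminus T}$, let $W_{T,\mathbf i,\mathbf j}$ be the Kronecker product with $J$ at each position of $T$ and $P_{i_lj_l}$ at each position $l\notin T$. A nonzero entry of this matrix has row and column types that contain $T$. If the row and the column are kept, both types have size $k$ and so equal $T$. Hence the kept part of $W_{T,\mathbf i,\mathbf j}$ is $I_m\otimes e_{\mathbf i}e_{\mathbf j}^\top$ in the diagonal block $T$, and zero elsewhere. The left side of~\eqref{eq:thin} is therefore the kept part of $\sum_{T,\mathbf i,\mathbf j}Z^T_{\mathbf i\mathbf j}W_{T,\mathbf i,\mathbf j}$.

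\emph{Counting the terms.}
Expand every factor $J$ by~\eqref{eq:sch}. Then $W_{T,\mathbf i,\mathbf j}$ is the sum of $P_{\xi_1}\otimes\dots\otimes P_{\xi_L}$ over all $\xi\in(\{0\}\cup[3]^2)^L$ with $\xi_l=(i_l,j_l)$ for $l\notin T$. Such a word $\xi$ has at most $k$ zeros. Let $\Xi$ be the set of all words with at most $k$ zeros, and write the kept part of $P_{\xi_1}\otimes\dots\otimes P_{\xi_L}$ as $x_\xi y_\xi^\top$. For given $\xi$ and $T$, at most one pair $(\mathbf i,\mathbf j)$ contributes. So the coefficient $f_\xi(Z)$ is a sum of at most $|\cT|\le2^L$ entries. Finally,
\[
|\Xi|=\sum_{i=0}^k\binom Li9^{L-i}.
\]
The last term is $D$, and the ratio of term $i-1$ to term $i$ is $9i/(L-i+1)\le\vartheta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:msm}}

\begin{proof}
\emph{Parameters.}
Apply Lemma~\ref{lem:thin} with
\[
k=\Bigl\lceil\frac{\gamma\eps^2}{1000}\log\lambda\Bigr\rceil,
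\qquad
L=\Bigl\lfloor\frac{\gamma\eps}{20}\log\lambda\Bigr\rfloor .
\]
Then $4^k\ge m$, and we append zero base vectors so that $m=4^k$. As $\lambda$ grows, $\vartheta$ tends to $9\eps/(50-\eps)<\eps/5$. Since $Mw\ge\lambda^{2\gamma}$, for large $\lambda$ we have
\begin{equation}
\label{eq:params}
\vartheta\le\eps/5,\qquad
D\le10^L\le\lambda^{\gamma\eps/6}\le(Mw)^{\eps/12},\qquad
70^L\le\lambda^{\gamma/3}.
\end{equation}
Put $M'=\lceil M/(|\cT|s)\rceil$ and $w'=\lceil w/s\rceil$. Both are at least $\lambda^{5\gamma/6}$.

\emph{The algorithm.}
After padding with zeros, cut $z$ into chunks $z_{T,j}$ of length $M'$, indexed by $(T,j)\in\cT\times[s]$. Cut each $G_v$ into chunks $G_{v,T,j}$ in the same way. Write each chunk of scalars in base $2^{w'}$:
\[
z_{T,j}=\sum_{i\in[s]}2^{(i-1)w'}Z^T_{ij},\qquad Z^T_{ij}\in\{0,\dots,2^{w'}-1\}^{M'} .
\]
Thus $Z$ is a family of $s\times s$ matrices over $\Z^{M'}$. Compute the following in order.
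\begin{enumerate}
\item The base vectors $\Gamma_\xi=\sum_{T,v,j}y_\xi[T,v,j]\,G_{v,T,j}\in\G^{M'}$, for $\xi\in\Xi$.
\item The elements $R_\xi=\ip{f_\xi(Z)}{\Gamma_\xi}$, each by Pippenger's algorithm.
\item The elements $Y_{T,v,i}=\sum_\xi x_\xi[T,v,i]\,R_\xi$.
\item The outputs $\sum_i2^{(i-1)w'}\sum_TY_{T,v,i}$ for $v\in[m]$, by Horner's rule.
\end{enumerate}

\emph{Correctness.}
By bilinearity and~\eqref{eq:thin},
\[
Y_{T,v,i}
=\sum_{T',v',j}\Bigl\langle\sum_\xi f_\xi(Z)\,x_\xi[T,v,i]\,y_\xi[T',v',j],\ G_{v',T',j}\Bigr\rangle
=\sum_j\ip{Z^T_{ij}}{G_{v,T,j}} .
\]
So output $v$ equals $\sum_{T,j}\ip{z_{T,j}}{G_{v,T,j}}=\ip z{G_v}$.

\emph{Cost.}
The entries of $f_\xi(Z)$ lie in $[0,2^{w'+L})$. Each MSM of step~2 therefore has
\[
H=M'(w'+L)=(1+o(1))\,Mw/D
\]
scalar bits, and costs at most $(1+o(1))H/\log H$ by Theorem~\ref{thm:pip}. The additive term $w'+L$ of that theorem is absorbed because $\log H=o(M')$. By~\eqref{eq:params} we have $H\ge Mw/D\ge(Mw)^{1-\eps/12}$ and $|\Xi|\le D/(1-\eps/5)$. So step~2 costs at most
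\[
\frac{1+o(1)}{(1-\eps/5)(1-\eps/12)}\cdot\frac{Mw}{\log(Mw)}
\le\Bigl(1+\frac{2\eps}5+o(1)\Bigr)\frac{Mw}{\log(Mw)} .
\]
There are at most $10^L$ indices $\xi$ and at most $7^L$ triples $(T,v,i)$. Steps~1, 3 and~4 therefore cost $O(70^L(M+w))=O(Mw\,\lambda^{-2\gamma/3})$, which is $o(Mw/\log(Mw))$. The same bound covers the integer operations that produce $Z$ and all the $f_\xi(Z)$.
\end{proof}

\section{Producing Many Claims}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{proof}
We prove the general statement, in which each identity has its own keys $g,h$ and its own permutation $a$ of $E$. Choose $B=2^{t_0}$ with $\lambda^{2\delta}\le B<2\lambda^{2\delta}$. We use Theorem~\ref{thm:msm} with parameters $\gamma/2$ and $\eps/2$, which allows $\lambda^{\gamma\eps^2/4000}=\lambda^{6\delta}$ base vectors. For large $\lambda$,
\[
nB^2\le4\lambda^{5\delta}\le\lambda^{6\delta},\qquad
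N/B\ge\lambda^{\gamma/2},\qquad
w\ge\ell\lambda^{-\delta}\ge\lambda^{\gamma/2},
\]
so its hypotheses hold in both uses below.

\emph{The shared phase.}
For every identity and all $u,v\in\bits^{t_0}$, compute
\[
F_{u,v}=\ip{a_u}{g_v}.
\]
Each such element equals $\ip EG$, where $G$ holds the entries of $g_v$ at the positions of $E$ that make up $a_u$, and zero elsewhere. Writing down $G$ takes no group operation. These are $nB^2$ MSMs with the common scalars $E$, so together they cost at most $(1+\eps/2)K/\log K$.

The rest of the work is done for each identity separately. Its commitment is $\sum_uF_{u,u}$. We also compute the block sums $\ip{\mathbf1}{h_v}$ for $v\in\bits^{t_0}$, and their total, with at most $N$ additions. The field elements of the proof are computed as by the honest prover. Messages are produced in protocol order, so every challenge is known when it is needed.

\emph{Rounds $t\le t_0$.}
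By~\eqref{eq:fold},
\[
U_t=\sum_{u,v\in\bits^{t-1}}\varphi(u)\varphi(v)^{-1}\sum_{y\in\bits^{t_0-t}}F_{u0y,\,v1y},
\]
and $V_t$ is obtained by exchanging the middle bits $0$ and $1$. The vector $b^{(t-1)}$ is a multiple of $\mathbf 1$, so the cross terms for $(b,h)$ are linear combinations of the block sums. The first entries of $g^{(t)}$ and $h^{(t)}$ are linear combinations of $2^t$ key entries. Every group element of these rounds is thus a combination of at most $B^2$ available elements. It costs $O(B^2\ell)$ by double-and-add.

\emph{Rounds $t>t_0$.}
The entries of $g^{(t-1)}$ and $g^{(t)}$ are linear combinations of the entries of $g^{(t_0)}$, with coefficients given by the challenges, and likewise for $h$. So every group element of round $t$ has the form $\ip z{g^{(t_0)}}$ or $\ip z{h^{(t_0)}}$, for a vector $z\in\F_p^{N/B}$ that takes $O(N)$ field operations to compute. By~\eqref{eq:fold},
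\begin{equation}
\label{eq:late}
\ip z{g^{(t_0)}}=\sum_{v\in\bits^{t_0}}\varphi(v)^{-1}\ip z{g_v},
\end{equation}
and similarly for $h$. The right side involves $B$ MSMs with the common scalars $z$. By Theorem~\ref{thm:msm} they cost $O(N\ell/(B\log\lambda))$ together. Combining them costs $O(B\ell)$.

\emph{Total cost.}
A proof has $6r=O(\log\lambda)$ group elements. Outside the shared phase, the $n$ identities therefore cost
\[
O\bigl(nN+nB^2\ell\log\lambda+nN\ell/B\bigr)
=O\bigl(K\lambda^{\delta-\gamma}+K\lambda^{6\delta-\gamma}+K\lambda^{-\delta}\bigr)
=O(K\lambda^{-\delta}),
\]
where we used $n\ell\le\lambda^\delta w$ and~\eqref{eq:regime}. Since $\log K=O(\log\lambda)$, this is at most $(\eps/2)K/\log K$ for large $\lambda$.

The field operations number $O(nr(N+B^2))=o(K/\log K)$. The integer operations in all uses of Theorem~\ref{thm:msm}, outside Pippenger's algorithm, are $o(K/\log K)$ by the last step of its proof.
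\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}
\label{app:large}

\begin{proof}
\emph{Multiplying bits by group elements.}
By hypothesis there are a constant $q$ and a bilinear algorithm over $\mathbb Q$ that multiplies a $q\times q$ matrix by a $q\times q'$ matrix, where $q'=\lceil q^\beta\rceil$, with $R$ multiplications and $q^2\le R\le q^{2+\eps}$. After clearing denominators it has integer coefficients and computes $D_0$ times the product, for a fixed integer $D_0\ge1$.

Recurse to depth $i$, with a $0/1$ matrix on the left and a matrix of group elements on the right. This computes $D_0^i$ times the product. Each level uses $O(R^i)$ group operations for its linear combinations. Each of the $R^i$ leaves multiplies a group element by an $O(i)$-bit integer. The cost is therefore $O(iR^i)$.

Now let $X$ be an $M_1\times M_2$ matrix of bits. Let $G$ be an $M_2\times m$ matrix of group elements with $m=O(\min\{M_1,M_2\}^\beta)$. Take $i=\lceil\log_q\min\{M_1,M_2\}\rceil$, and cut $X$ into $O(M_1M_2/q^{2i})$ square tiles of side $q^i$. The columns of $G$ form $O(1)$ groups of $(q')^i$. So $D_0^iXG$ costs
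\begin{equation}
\label{eq:bits}
O\bigl(i\,M_1M_2\,q^{\eps i}\bigr)=O\bigl((M_1M_2)^{1+\eps/2}\log(M_1M_2)\bigr).
\end{equation}

\emph{A batch of block products.}
Let $B=2^{t_0}$ with $n\le B<2n$. Given $z_1,\dots,z_B\in\F_p^{N/B}$, we compute all $B^2$ elements $\ip{z_j}{g_v}$ as follows. Take $M_1=B\ell$, $M_2=N/B$ and $m=B$. The two bounds on $n$ give $B=O((B\ell)^\beta)$ and $B=O((N/B)^\beta)$, as required.

For large $\lambda$ the integer $D_0$ is invertible modulo $p$. Let the rows of $X$ be the $\ell$ bit planes of each vector $D_0^{-i}z_j\bmod p$, and let the columns of $G$ be the blocks $g_v$. Compute $D_0^iXG$, and recombine the bit planes by Horner's rule at cost $O(B^2\ell)$. Since $B=O(N^{1/3})$, by~\eqref{eq:bits} the batch costs $O((N\ell)^{1+\eps/2}\log\lambda)$. The same holds with $h$ in place of $g$.

\emph{The prover.}
Run the prover of Appendix~\ref{app:upper} with this $B$. All identities now have the same keys, so there is one table $F_{u,v}=\ip{E_u}{g_v}$ and one set of block sums. The table is one batch. The rounds $t\le t_0$ cost $O(nrB^2\ell)=O(rN\ell)$ in total, because $n\le N^{1/3}$.

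In the later rounds, advance all $n$ proofs in lockstep. At each of the at most $6r$ message positions, every identity contributes one vector $z$ to~\eqref{eq:late}. So one batch and $O(nB\ell)$ further operations serve all identities. The total is $O(r(N\ell)^{1+\eps/2}\log\lambda)=O((N\ell)^{1+\eps})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
We show that acceptance forces the first two messages, that a program for these messages determines the trace, and that there are too few short programs.

\emph{Symbolic execution.}
Replace the trapdoors by indeterminates, so that each handle stands for a polynomial of degree at most $2N$. Equal polynomials get the same handle, and distinct ones get distinct random handles. The prover and the verifier together create polynomially many handles. By the Schwartz--Zippel lemma, the real and symbolic executions can be coupled to agree except with probability $\mathrm{poly}(\lambda)\cdot2N/p$. This is negligible, so we work symbolically. We also exclude the negligible event that a random oracle query contains a handle before that handle is issued.

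The entries of $g$ are distinct monomials, for either key distribution. Hence there is a linear map $\pi$ from polynomials to $\F_p^N$ with $\pi(\ip zg)=z$ for all $z$. Put
\[
\alpha_t=\pi(C_t),\qquad S_t=\bigl\{\pi(\ip z{g^{(t)}}):z\in\F_p^{N/2^t}\bigr\}.
\]
The subspace $S_t$ depends only on $c_1,\dots,c_t$, and $S_t\subseteq S_{t-1}$. Moreover $\alpha_0=E$ and
\[
\alpha_t=c_t^{-1}\pi(U_t)+\alpha_{t-1}+c_t\,\pi(V_t).
\]
The pairing checks force $\rho_r=\prod_t(c_t^{-1}+c_t^{-2}\tau_t)$, which is the single entry of $g^{(r)}$. The final check therefore implies $\alpha_r\in S_r$.

\emph{Acceptance forces the first messages.}
We claim that, except with negligible probability, an accepting claim satisfies
\begin{equation}
\label{eq:forced}
\pi(U_1)=(0,E_0),\qquad \pi(V_1)=(E_1,0).
\end{equation}
Consider a fresh oracle query, by the prover or the verifier, whose input is a transcript ending with the cross terms of round $t$. The input fixes $c_1,\dots,c_{t-1}$, and with $\alpha_0=E$ it fixes $\alpha_{t-1}$, $\pi(U_t)$ and $\pi(V_t)$. The answer $c_t$ is uniform in $\F_p^\times$. Call the query \emph{bad} if $\alpha_t\in S_t$ and one of the following holds: $t>1$ and $\alpha_{t-1}\notin S_{t-1}$, or $t=1$ and~\eqref{eq:forced} fails.

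For $t>1$, a bad answer makes $\pi(U_t)+c_t\alpha_{t-1}+c_t^2\pi(V_t)$ vanish modulo $S_{t-1}$. The middle coefficient is nonzero modulo $S_{t-1}$, so at most two answers are bad.

For $t=1$, write $\pi(U_1)=(x_0,x_1)$ and $\pi(V_1)=(y_0,y_1)$. We have $S_1=\{z:z_0=c_1z_1\}$, so the condition $\alpha_1\in S_1$ reads
\[
x_0+c_1(E_0-x_1)+c_1^2(y_0-E_1)-c_1^3\,y_1=0 .
\]
This polynomial in $c_1$ is identically zero exactly when~\eqref{eq:forced} holds. So at most three answers are bad.

There are polynomially many queries, so with overwhelming probability none is bad. In that case $\alpha_r\in S_r$ gives $\alpha_1\in S_1$ by backward induction along the submitted transcript, and~\eqref{eq:forced} follows.

\emph{A program determines the trace.}
The prover starts with at most $M_0=2N+3$ handles in $\G_1$. They are zero, the two keys, $\ip{\mathbf1}h$ and $\cm$. Treat these as independent symbols, and assign to every other handle the integer linear form in these symbols that its first derivation computes. Let $\mathcal P_q$ be the set of pairs of linear forms that can be computed together with at most $q$ additions and subtractions. If the prover's cost is at most $q$, the forms of $(U_1,V_1)$ lie in $\mathcal P_q$.

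Fix a pair in $\mathcal P_q$. Under $\pi$ the symbol $\cm$ becomes $E$, and every other symbol becomes a vector that does not depend on $E$. So~\eqref{eq:forced} takes the form
\[
(\Lambda-\zeta I)E=d,\qquad(\Lambda'-\zeta'I)E=d',
\]
where $\Lambda E=(0,E_0)$ and $\Lambda'E=(E_1,0)$, and where $\zeta,\zeta'\in\F_p$ and $d,d'\in\F_p^N$ depend only on the pair. As in~\cite{ABCM26}, this system has at most one solution. Indeed, $\Lambda$ and $\Lambda'$ are nilpotent, so one of the two matrices is invertible unless $\zeta=\zeta'=0$. In that case the sum of the equations determines $E$, because $\Lambda+\Lambda'$ swaps the two halves.

Outside the negligible events above, acceptance at cost at most $q$ thus puts $E$ in a fixed set of at most $|\mathcal P_q|$ traces.

\emph{Counting programs.}
For each pair in $\mathcal P_q$ choose a shortest program, and suppose it has $j\le q$ gates. Its gates compute distinct linear forms. Label the gates by $[j]$ in any of the $j!$ ways. A \emph{description} lists a sign and two operands for every label, and it names the two outputs. There are at most $(M_0+q)^2\,(2(M_0+q)^2)^j$ descriptions. A description that arises in this way determines the form at every label, and hence both the pair and the labelling. Therefore
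\[
|\mathcal P_q|\le\sum_{j=0}^q(M_0+q)^2\frac{(2(M_0+q)^2)^j}{j!}
\le(q+1)(M_0+q)^2\Bigl(\frac{2e(M_0+q)^2}{q}\Bigr)^{q},
\]
since the terms increase with $j$ and $q!\ge(q/e)^q$.

Take $q=\lfloor(1-\eps)K/\log K\rfloor$. Then $M_0+q=O(K)$, and so
\[
\log|\mathcal P_q|\le q\bigl(\log K+O(\log\log K)\bigr)+O(\log K)=(1-\eps+o(1))K .
\]
By the min-entropy assumption, $E$ lies in a fixed set of this size with probability at most $2^{-(\eps-o(1))K}$. This is negligible because $K\ge\lambda^\gamma$.
\end{proof}

\section{Proof of Proposition~\ref{prop:game}}
\label{app:game}

\begin{proof}
Consider an operator that holds one attention identity and does not validate, and let $P=g_a(A)/A$ be its revenue. It may exit, so $P\ge C(1)>0$. With a second identity its revenue would be $2g_a(A+1)/(A+1)$, which is at least $2AP/(A+1)$ because $g_a$ is non-decreasing. This deviation is not profitable, so
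\[
C(2)-C(1)\ge\frac{2AP}{A+1}-P=\frac{A-1}{A+1}\,P\ge\frac{A-1}{A+1}\,C(1).
\]
This is~\eqref{eq:ratio}.

Apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $w=\ell$, $n=2$ and $\eps=1/10$. For large $\lambda$ they give $Q(2)\le1.1K/\log K$ and $Q(1)\ge0.89K/\log K$. Hence $Q(2)-Q(1)\le Q(1)/4$.

Both claims are trivial if $A=1$. Let $A\ge2$ and put $x=(A-1)/(A+1)\ge1/3$. Then~\eqref{eq:ratio} gives $x(c+d_0+\kappa Q(1))\le d_0+\kappa Q(1)/4$, and so
\[
x(c+d_0)+\frac{\kappa Q(1)}{12}\le d_0 .
\]
Dropping the second term gives $(A-1)(c+d_0)\le(A+1)d_0$, that is, $A\le1+2d_0/c$. The first term is positive, so $A\ge2$ also forces $\kappa Q(1)<12d_0$.
\end{proof}

\end{document}
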